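# Characterization of quadratic growth for strong minima in elliptic optimal control when the distribution of the control is prescribed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a semi-linear elliptic control problem that is affine in a control $u:\Omega\to\mathbb R^m$. The constraint is non-local: the distribution of $u$ must be a given compactly supported measure $\mu$, which may be discrete, absolutely continuous or singular. We assume that the switching function satisfies transversality conditions, and that its distribution has a bounded density with convex support and a weak concavity property. For a class of switching functions these assumptions hold whatever $\mu$ is. We prove that $L^1$-quadratic growth in the strong sense is then equivalent to two conditions: the control solves an optimal transport problem, and an explicit quadratic form is coercive. The main step is a second order expansion of the optimal transport cost for an arbitrary compactly supported target measure. The transport map may be discontinuous.

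**Keywords.** Optimal control of PDE, strong minima, non-local constraints, rearrangements, optimal transport, second order optimality conditions.

**MSC.** 35J61, 49K20, 49Q22.

## 1 Introduction

A control is a *strong* local minimum if it is optimal among all feasible controls whose states are uniformly close to its own. Bayen, Bonnans and Silva [2] brought this notion to the control of PDEs. For semi-linear elliptic equations with bound constraints, they characterized strong quadratic growth by a Pontryagin inequality and a second order condition, and they left open the case of non-local constraints on the control. Parabolic problems are treated in [3]. For bang-bang controls and more general convex integrands, conditions for quadratic growth in $L^1$ are given in [10, 21]. See [12, 19] for recent work on second order conditions.

In this article the whole distribution of the control is prescribed. One has a given stock of sources or materials and chooses only where to put them. The feasible set is a *rearrangement class*. It is not convex, and it is in general defined by infinitely many integral equalities. First order conditions on such sets go back to Burton [6] for scalar functions and to Brenier [5] for vector-valued ones. The second order results known to us concern scalar controls that either take two values [9, 22] or have a regular profile [14, 23].

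The obstacle to a general theory lies in optimal transport. Pontryagin's principle says that $\bar u=\nabla\Phi(q)$, where $q$ is the switching function and $\Phi$ is convex. The curvature of the feasible set is then the second derivative of a transport cost. This derivative is known when $\Phi$ is smooth [15] and when $\mu$ is finitely supported [13]. For general $\mu$, the Hessian of $\Phi$ is a degenerate matrix-valued measure, and we know only of stability estimates such as [4, 11].

Theorem 3.4 proves that the second derivative exists, and computes it, under assumptions (T1)-(T2) below. Assumption (T1) asks that the distribution of $q$ have a bounded density and that the level sets of $q$ vary continuously at $|D^2\Phi|$-almost every level. Assumption (T2) asks that the range of $q$ be convex and that the density have a weak concavity property. Our main result on the control problem is theorem 4.3. For data affine in the control, and under a further transversality assumption (T3), it characterizes quadratic growth in the strong sense. Growth is measured in $L^1$ because the optimal control may jump. When $\nabla\Phi$ is Lipschitz we also obtain growth in $L^2$, as in [2]. For the switching functions of example 2.3(i), the three assumptions hold for every $\mu$.

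The difficulty in theorem 3.4 is the following. Smooth perturbations of the multiplier give an upper bound for the second derivative, and smooth rearrangements give a lower bound. With a degenerate Hessian, there is no evident density theorem that makes the two bounds agree. We show instead that the rescaled optimal multipliers stay bounded in the closure of the smooth ones. This rests on the monotonicity of the cofactor matrix (lemma 3.2), a weighted form of an inequality between Monge-Ampère energies that Berman [4] used in optimal transport. We treat the graph of $\partial\Phi$ as in Alberti and Ambrosio [1]. Related Dirichlet forms appear in the work of Shenfeld and van Handel on mixed volumes [18].

Section 2 states the problem and the assumptions. Section 3 expands the transport value and the cost. Section 4 contains the optimality conditions and an application to steady planar Euler flows. Three technical lemmas are proved in the appendix.

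## 2 Problem statement and preliminary results

Let $\Omega\subset\mathbb R^n$ be a bounded open set with $C^{1,1}$ boundary. Let $\mu$ be a nonnegative measure on $\mathbb R^m$ with compact support and mass $|\Omega|$. We write $\|\cdot\|_s$ for the norm of $L^s(\Omega)$, $f_\#$ for the image of a measure under $f$, and $h^*$ for the Legendre transform of $h$. The set of *admissible controls* is
$$\mathcal K:=\{u:\Omega\to\mathbb R^m \text{ measurable}\mid u_\#dx=\mu\}.$$
The state $y_u$ solves
$$-\Delta y+\varphi(x,y,u)=0\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,$$
and the optimal control problem is
$$\min\ J(u):=\int_\Omega\ell(x,y_u,u)\,dx\quad\text{subject to }u\in\mathcal K.\tag{$\mathcal{CP}$}$$

**(H)** We have $\varphi=\varphi_0(x,y)+\varphi_1(x,y)\cdot u$ and $\ell=\ell_0(x,y)+\ell_1(x,y)\cdot u$, with coefficients of class $C^3$ on $\mathbb R^n\times\mathbb R$. Moreover $\varphi_y\ge0$ for $u\in\operatorname{supp}\mu$.

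A cost term that depends on $u$ alone is constant on $\mathcal K$, so it may be added freely. By the standard estimates recalled in [2, sections 2 and 3], the states are unique, uniformly bounded and of class $C^1(\overline\Omega)$. The map $u\mapsto y_u$ is continuous from $(\mathcal K,\|\cdot\|_1)$ to $C(\overline\Omega)$.

**Definition 2.1.** Let $\bar u\in\mathcal K$ have state $\bar y$. We say that $J$ has *quadratic growth at $\bar u$ in the strong sense* if, for some $\alpha,\varepsilon>0$,
$$J(u)\ge J(\bar u)+\alpha\|u-\bar u\|_1^2\quad\text{for all }u\in\mathcal K\text{ with }\|y_u-\bar y\|_\infty\le\varepsilon.\tag{2.1}$$
If this holds with $\alpha=0$, then $\bar u$ is a *strong local minimum*.

The Hamiltonian is $H:=\ell-p\varphi$. The adjoint state $\bar p\in H^1_0(\Omega)$ solves $-\Delta\bar p=H_y(x,\bar y,\bar p,\bar u)$. Derivatives of $H$ and $\varphi$ written without arguments are evaluated along $(\bar y,\bar p,\bar u)$. The *switching function* and its range are
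$$q:=-H_u\in C^1(\overline\Omega;\mathbb R^m),\qquad \Sigma:=q(\overline\Omega).$$
For $a\in C(\overline\Omega;\mathbb R^m)$ define the *transport value*
$$S(a):=\sup_{u\in\mathcal K}\int_\Omega a\cdot u\,dx .$$
Since $dx$ has no atoms, $S(a)$ equals the value of the corresponding Kantorovich problem [17]. The following facts are then classical, see [5] and [20, chapter 2].

**Theorem 2.2.** (i) *There is a convex function $\Phi_a$ on $\mathbb R^m$, with Lipschitz constant at most $\max_{\operatorname{supp}\mu}|v|$, such that $S(a)=\int_\Omega\Phi_a(a)\,dx+\int\Phi_a^*\,d\mu$.*

(ii) *If $a_\#dx$ is absolutely continuous, there is a convex Lipschitz function $\Phi$ on $\mathbb R^m$ with $\nabla\Phi(a)\in\mathcal K$, called a Brenier potential of $a$. The control $\nabla\Phi(a)$ attains $S(a)$. It is the only $u\in\mathcal K$ for which $(a,u)_\#dx$ has cyclically monotone support.*

We make the following assumptions on $q$ and on one of its Brenier potentials $\Phi$.

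**(T1)** We have $dx=\int\lambda_\tau\,d\tau$ for a Borel family $(\lambda_\tau)_{\tau\in\mathbb R^m}$ of nonnegative measures on $\overline\Omega$, with $\lambda_\tau$ carried by $\{q=\tau\}$. The mass $r(\tau):=\lambda_\tau(\overline\Omega)$ is bounded. The map $\tau\mapsto\lambda_\tau$ is weakly-$*$ continuous at $|D^2\Phi|$-almost every point.

**(T2)** The set $\Sigma$ is convex and, for some $c>0$,
$$r((1-\sigma)\tau+\sigma\tau')\ge c\,r(\tau)\quad\text{for }\tau\in\operatorname{int}\Sigma,\ \tau'\in\Sigma,\ \sigma\in[0,\tfrac12].$$

**(T3)** At each $x\in\overline\Omega$, either $Dq(x)$ has rank $m$, or $\nabla\Phi$ is Lipschitz near $q(x)$.

The function $r$ is the density of $q_\#dx$. Iterating (T2) shows that $r>0$ on $\operatorname{int}\Sigma$. The inequality in (T2) holds if $r$ is comparable to a nonnegative power of a nonnegative concave function.

**Example 2.3.** (i) Let $m<n$. Let $q$ consist of the first $m$ components of a $C^1$ diffeomorphism of $\overline\Omega$ onto a strictly convex body. Then (T1)-(T3) hold for *every* $\mu$. Indeed, the sections of the body vary continuously and shrink to points over $\partial\Sigma$. The $(n-m)$-th root of their volume is concave by the Brunn-Minkowski inequality. If $\Omega$ is $C^2$ and uniformly convex, this class cont, contains a $C^2$-neighborhood of each linear map of rank $m$.

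(ii) Let $m=n$ and let $q$ be a $C^1$ diffeomorphism onto a convex body. The assumptions hold if $|D^2\Phi|(\partial\Sigma)=0$.

(iii) Let $m=1$ and $n\ge2$. Let $q$ be positive in $\Omega$ and zero on $\partial\Omega$. Suppose that its only critical point in $\overline\Omega$ is a nondegenerate maximum, near which $q$ is $C^2$. Then $\lambda_\tau$ is surface measure divided by $|\nabla q|$, and $r(\tau)$ is comparable to $(\max q-\tau)^{(n-2)/2}$. Extend $\Phi$ outside $\Sigma$ by its one-sided tangents. The assumptions hold as soon as $\Phi'$ is Lipschitz near $\max q$.

We now define the second order term. Set $\psi:=\Phi^*$. Each $s\in\mathbb R^m$ has a unique decomposition $s=P(s)+V(s)$ with $V(s)\in\partial\Phi(P(s))$. The maps $P$ and $V$ are $1$-Lipschitz gradients of convex functions, and $(P,V)$ parametrizes the graph of $\partial\Phi$. The matrix
$$M:=DV\operatorname{cof}DP=\operatorname{cof}DP-(\det DP)I$$
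is symmetric, with $0\le M\le I$ a.e. When $m=1$, the cofactor is $1$.

A *weight* is a bounded Borel function $\beta\ge0$ on $\mathbb R^m$ with compact support that is continuous at $|D^2\Phi|$-almost every point. For vector fields $f,g$ depending on $s$, set
$$\langle f,g\rangle_\beta:=\int\beta(P)\,f\cdot Mg\,ds,\qquad |f|_\beta^2:=\langle f,f\rangle_\beta .$$
A field $f(\tau,v)$ is evaluated at $(P,V)$. In particular, $\nabla\theta$ stands for $\nabla\theta(V)$.

**Lemma 2.4.** (i) *We have $P_\#(M\,ds)=D^2\Phi$. If $\Phi$ is $C^2$, then $|f|_\beta^2=\int\beta\,f\cdot D^2\Phi\,f\,d\tau$, with $f$ evaluated at $(\tau,\nabla\Phi(\tau))$.*

(ii) *Let $f(\tau,v)$ be continuous and let $\beta$ be a weight. If finite convex functions $\Phi_k$ converge locally uniformly to $\Phi$, then $|f|_\beta$ computed for $\Phi_k$ converges to $|f|_\beta$ computed for $\Phi$.*

Let $\mathcal H$ be the Hilbert space of Borel fields $\xi(x,s)$, modulo those of zero norm, with
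$$\|\xi\|^2:=\int\!\!\int \xi\cdot M(s)\xi\ d\lambda_{P(s)}(x)\,ds<\infty .$$
In $\mathcal H$ we have $q(x)=P(s)$. Let $\mathcal H_0$ be the closure of $\{\nabla\theta(V)\mid\theta\in C^1(\mathbb R^m)\}$. The *curvature form* is
$$\Lambda(\eta):=\inf_{\theta\in C^1(\mathbb R^m)}\|\eta-\nabla\theta(V)\|^2=\operatorname{dist}(\eta,\mathcal H_0)^2,\qquad\eta\in C(\overline\Omega;\mathbb R^m).\tag{2.2}$$
It is a continuous nonnegative quadratic form. We write $\Lambda(\cdot,\cdot)$ for the associated bilinear form.

**Remark 2.5.** If $m=1$, then $M\,ds=dv$ on the graph, and $\tau=\psi'(v)$ for almost every $v$. Hence $\mathcal H_0$ contains all bounded Borel functions of $\tau$, and
$$\Lambda(\eta)=\int\Big(\min_{c\in\mathbb R}\int(\eta-c)^2\,d\lambda_\tau\Big)\,\Phi''(d\tau).\tag{2.3}$$

**Lemma 2.6.** *The function $\psi\circ V$ is locally Lipschitz, with gradient $DV\,P$. Moreover $P\in\mathcal H_0$.*

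Finally, let $\omega(\tau,\rho)$ be the diameter of the image under $\partial\Phi$ of the closed ball with center $\tau$ and radius $\rho$.

**Lemma 2.7.** *Under* (T1) *we have $\int_\Omega\omega(q,\rho)\,dx\le C\rho$ for all $\rho>0$. If* (T3) *also holds, then*
$$\int_\Omega|z|\,\omega(q,t|z|)\,dx\le Ct\,\|z\|_2\|\nabla z\|_2\quad\text{for all }t>0,\ z\in H^1_0(\Omega).$$

## 3 Expansions for the transport value and the cost function

Set $v_0(\tau):=\nabla\Phi(\tau)$, $u_0:=v_0(q)$ and $e(\tau,v):=\Phi(\tau)+\psi(v)-\tau\cdot v\ge0$. The *excess* of $u\in\mathcal K$ is
$$E(u):=\int_\Omega q\cdot(u_0-u)\,dx=\int_\Omega e(q,u)\,dx .$$
The two integrals agree because $u$ and $u_0$ have the same distribution. We shall expand
$$R_t(\eta):=S(q+t\eta)-S(q)-t\int_\Omega\eta\cdot u_0\,dx=\sup_{u\in\mathcal K}\int_\Omega(q+t\eta)\cdot(u-u_0)\,dx .$$
For a function $h$ that is finite on the range of $\partial\Phi$, define the duality gaps
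$$G(h,a;\tau):=\sup_v\{a\cdot(v-v_0(\tau))-h(v)+h(v_0(\tau))\},\qquad \Gamma(h,a):=\int_\Omega G(h,a(x);q(x))\,dx .$$
They are nonnegative, convex and positively homogeneous in $(h,a)$. If $h$ is $\mu$-integrable, then $R_t(\eta)\le\Gamma(h,q+t\eta)$. Also,
$$G(\psi,\tau+a;\tau)=\Phi(\tau+a)-\Phi(\tau)-a\cdot v_0(\tau)\le|a|\,\omega(\tau,|a|).\tag{3.1}$$

Subsections 3.1 and 3.2 use only (T1), (T2) and the continuity of $q$. They use neither the state equation nor the regularity of $\partial\Omega$.

### 3.1 Estimates for the duality gap

**Lemma 3.1.** *For every $\theta\in C^1(\mathbb R^m)$ and every weight $\beta$,*
$$\limsup_{t\downarrow0}\ t^{-2}\int\beta(\tau)\,G(\psi+t\theta,\tau;\tau)\,d\tau\le\tfrac12|\nabla\theta|_\beta^2 .$$

*Proof.* Since $G\ge0$, we may approximate $\beta$ from above and assume that it is continuous. The domain of $\psi$ is bounded, so
$$g(t,\tau):=\max_v\{\tau\cdot v-\psi(v)-t\theta(v)\}$$
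is convex and Lipschitz in $(t,\tau)$, with $g(0,\cdot)=\Phi$. For every $t$ and a.a. $\tau$, the maximizer $v_t(\tau)$ is unique. At such points $g$ is differentiable, with $\nabla_\tau g=v_t$ and $\partial_tg=-\theta(v_t)$. Thus
$$G(\psi+t\theta,\tau;\tau)=\int_0^t[\theta(v_0)-\theta(v_\sigma)]\,d\sigma\quad\text{for a.a. }\tau.\tag{3.2}$$
Let $g^\varepsilon$ be a mollification of $g$ in all variables. Testing its Hessian on the vector $(1,\nabla\theta(\nabla_\tau g^\varepsilon))$ gives
$$0\le\partial_t\big[\partial_tg^\varepsilon+2\theta(\nabla_\tau g^\varepsilon)\big]+\nabla\theta\cdot D^2_\tau g^\varepsilon\,\nabla\theta .$$
Multiply by $\beta$, integrate over $[0,t]\times\mathbb R^m$ and let $\varepsilon\downarrow0$. The bracket converges boundedly a.e. to $\theta(v_t)$. By lemma 2.4 and dominated convergence,
$$\int\beta\,[\theta(v_0)-\theta(v_t)]\,d\tau\le\int_0^tI(\sigma)\,d\sigma,$$
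where $I(\sigma)$ is $|\nabla\theta|_\beta^2$ computed for $g(\sigma,\cdot)$. By lemma 2.4 again, $I(\sigma)\to|\nabla\theta|^2_\beta$ as $\sigma\downarrow0$. We conclude with (3.2). □

The next estimate will give compactness of the optimal multipliers.

**Lemma 3.2.** *There is $C>0$ such that, for every smooth convex function $h$ whose gradient takes values in $\Sigma$,*
$$\|\nabla h(V)-P\|^2\le C\,\Gamma\big(\tfrac12(\psi+h),q\big).$$

*Proof.* The claim reads
$$|\nabla h(v)-\tau|_r^2\le C\int r(\tau)\,G\big(\tfrac12(\psi+h),\tau;\tau\big)\,d\tau .\tag{3.3}$$
a) Keep $r$ fixed, and suppose first that $\Phi$ is smooth, with Hessian bounded above and below by positive constants. Set $f:=h-\psi$ and $\psi_\sigma:=\psi+\sigma f$ for $\sigma\in[0,\frac12]$. At $v=\nabla\psi_\sigma^*(\tau)$, the first two derivatives of $\sigma\mapsto\psi_\sigma^*(\tau)$ are $-f(v)$ and $\nabla f\cdot(D^2\psi_\sigma)^{-1}\nabla f$. By Taylor's formula and the change of variables $\tau=\nabla\psi_\sigma(v)$, the integral in (3.3) equals
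$$\int_0^{1/2}(\tfrac12-\sigma)\int r(\nabla\psi_\sigma)\ \nabla f\cdot\operatorname{cof}(D^2\psi_\sigma)\nabla f\ dv\,d\sigma .$$
For a unit vector $\nu$ and a symmetric matrix $A$, the number $\nu\cdot\operatorname{cof}(A)\nu$ is the determinant of the form $A$ restricted to $\nu^\perp$. So the cofactor is monotone on positive semidefinite matrices, and
$$\operatorname{cof}D^2\psi_\sigma\ge2^{1-m}\operatorname{cof}D^2\psi .$$
By (T2), $r(\nabla\psi_\sigma)\ge c\,r(\nabla\psi)$ a.e. Under $\tau=\nabla\psi(v)$, the measure $\operatorname{cof}(D^2\psi)\,dv$ becomes $D^2\Phi\,d\tau$, and $\nabla f$ becomes $\nabla h(v)-\tau$. This proves (3.3), with $C$ depending only on $c$ and $m$.

b) In general, apply step a) to $\Phi_\varepsilon$, the sum of $\varepsilon|\tau|^2$ and a mollification of $\Phi$. The left side of (3.3) converges by lemma 2.4. For the right side, note that
$$\big(\tfrac12(\Phi_\varepsilon^*+h)\big)^*(\tau)=\tfrac12\inf_{\tau'\in\Sigma}\{\Phi_\varepsilon(2\tau-\tau')+h^*(\tau')\}$$
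converges uniformly on $\Sigma$. Moreover $\nabla\Phi_\varepsilon$ and $\Phi_\varepsilon^*(\nabla\Phi_\varepsilon)=\tau\cdot\nabla\Phi_\varepsilon-\Phi_\varepsilon$ converge boundedly a.e. on $\Sigma$. So the right side converges too. □

In the next lemma it is essential that the remainder involves no derivative of $f$.

**Lemma 3.3.** *Let $\zeta$ be smooth and convex, let $v_t:=\nabla(\psi+t\zeta)^*$, and let $0\le\beta\in C_c^\infty(\operatorname{int}\Sigma)$. Suppose that $f\circ V$ is locally Lipschitz, with gradient $DV\,k$. Then, as $t\downarrow0$,*
$$\int\beta\,[f(v_t)-f(v_0)]\,d\tau=-t\langle k,\nabla\zeta\rangle_\beta+O\Big(t^2\sup_{\partial\Phi(\Sigma)}|f|\Big),\tag{3.4}$$
*uniformly in $f$. Moreover*
$$\int\beta\,e(\tau,v_t)\,d\tau=\tfrac12t^2|\nabla\zeta|_\beta^2+O(t^3).\tag{3.5}$$

*Proof.* Set $T_t:=P+t\nabla\zeta(V)$. The map $(T_t,V)$ is a bijection onto the graph of $\partial(\psi+t\zeta)^*$. Hence a.a. $\tau$ has exactly one preimage $s$ under $T_t$, and $V(s)=v_t(\tau)$.

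The Jacobian $\det(DP+tD^2\zeta\,DV)$ is nonnegative. To see this, replace the commuting matrices $DP$ and $DV$ by $DP+\varepsilon I$ and $DV+\varepsilon I$, and factor out the second one. The area formula therefore gives
$$\int\beta\,f(v_t)\,d\tau=\int f(V)\,\beta(T_t)\det DT_t\,ds .$$
For small $t$, the integrand vanishes outside the bounded set $P^{-1}(\Sigma)$. On that set,
$$\beta(T_t)\det DT_t=\beta(P)\det DP+t\big[\nabla\beta(P)\cdot\nabla\zeta\,\det DP+\beta(P)\operatorname{tr}(D^2\zeta\,M)\big]+O(t^2)$$
uniformly. By Piola's identity, the bracket is the distributional divergence of $\beta(P)\operatorname{cof}(DP)\nabla\zeta(V)$. Integration by parts gives (3.4).

As in the proof of (3.2), we have $e(\tau,v_t)=\int_0^t[\zeta(v_\sigma)-\zeta(v_t)]\,d\sigma$. Thus (3.5) follows from (3.4) with $f=\zeta$. □

### 3.2 Second order expansion of the transport value

**Theorem 3.4.** *Suppose that* (T1)-(T2) *hold, and let $\eta\in C(\overline\Omega;\mathbb R^m)$. Then*
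$$S(q+t\eta)=S(q)+t\int_\Omega\eta\cdot\nabla\Phi(q)\,dx+\tfrac12t^2\Lambda(\eta)+o(t^2).\tag{3.6}$$
*Moreover, let $u_t\in\mathcal K$ satisfy $\int_\Omega(q+t\eta)\cdot u_t\,dx\ge S(q+t\eta)-t^3$. Then, as $t\downarrow0$,*
$$\int_\Omega\eta'\cdot\frac{u_t-u_0}{t}\,dx\to\Lambda(\eta,\eta')\ \text{ for all }\eta'\in C(\overline\Omega;\mathbb R^m),\qquad \frac{E(u_t)}{t^2}\to\tfrac12\Lambda(\eta).\tag{3.7}$$

*Proof.* It is enough to consider $t>0$. By (3.1) and lemma 2.7, every bounded field $a$ satisfies
$$\Gamma(\psi,q+ta)\le Ct^2\|a\|_\infty^2 .\tag{3.8}$$
So the convex functions $t^{-2}R_t$ are uniformly bounded, and hence uniformly Lipschitz, on bounded subsets of $C(\overline\Omega;\mathbb R^m)$.

Below, $(\chi_i)$ is a finite continuous partition of unity on $\overline\Omega$ whose supports have diameter at most $\delta$. We choose $x_i\in\operatorname{supp}\chi_i$ and set $\eta_i:=\eta(x_i)$. By (T1), $r_i(\tau):=\int\chi_i\,d\lambda_\tau$ is a weight.

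a) *Upper bound.* Let $\theta\in C^1(\mathbb R^m)$ and $\theta_i(v):=\theta(v)-\eta_i\cdot v$. By convexity of $G$,
$$R_t\Big(\sum_i\chi_i\eta_i\Big)\le\Gamma\Big(\psi+t\theta,\ q+t\sum_i\chi_i\eta_i\Big)\le\sum_i\int r_i\,G(\psi+t\theta_i,\tau;\tau)\,d\tau .$$
Apply lemma 3.1 to each term. As $\delta\downarrow0$, we have $\sum_i\chi_i\eta_i\to\eta$ uniformly and $\sum_i|\nabla\theta-\eta_i|^2_{r_i}\to\|\nabla\theta-\eta\|^2$. Taking the infimum over $\theta$ gives
$$\limsup_{t\downarrow0} t^{-2}R_t(\eta)\le\tfrac12\Lambda(\eta).$$

b) *Choice of multipliers.* Adding a constant to $q$, we may assume $0\in\operatorname{int}\Sigma$. Choose $C_0$ so that $q+t\eta$ takes values in $\Sigma_t:=(1+C_0t)\Sigma$. Let $\Phi_t$ be given by theorem 2.2(i) for $q+t\eta$, normalized by $\Phi_t(0)=\Phi(0)$. Set
$$h_t^0(v):=\max_{\tau\in\Sigma_t}\{\tau\cdot v-\Phi_t(\tau)\}.$$
Then $h_t^0\le\Phi_t^*$, and $(h^0_t)^*=\Phi_t$ on $\Sigma_t$. Hence $\Gamma(h_t^0,q+t\eta)=R_t(\eta)$.

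Let $\tilde\Phi$ be any locally uniform limit point of $\Phi_t$ as $t\downarrow0$. Passing to the limit in the last equality shows that $u_0$ is a.e. a subgradient of $\tilde\Phi|_\Sigma$ at $q$. Since $r>0$ on $\operatorname{int}\Sigma$, we get $\tilde\Phi=\Phi$ on $\Sigma$. It follows that $h_t^0\to\psi$ uniformly on $\partial\Phi(\Sigma)$.

Mollifying $h^0_t$, we obtain smooth convex functions $h_t$, with gradients in $\Sigma_t$, such that
$$\Gamma(h_t,q+t\eta)\le R_t(\eta)+t^3,\qquad\sup_{\partial\Phi(\Sigma)}|h_t-\psi|\to0.\tag{3.9}$$

c) *Compactness.* The field $k_t:=(\nabla h_t(V)-P)/t$ belongs to $\mathcal H_0$ by lemma 2.6. We show that it is bounded there. Let $\gamma:=(1+C_0t)^{-1}$ and write $\gamma(q+t\eta)=q+ta_t$, where $a_t$ is uniformly bounded. By (3.8) and (3.9),
$$\Gamma\big(\tfrac12(\psi+\gamma h_t),q\big)\le\tfrac12\Gamma(\psi,q-ta_t)+\tfrac\gamma2\,\Gamma(h_t,q+t\eta)\le Ct^2 .$$
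The gradient of $\gamma h_t$ takes values in $\Sigma$. Lemma 3.2 gives $\|\gamma\nabla h_t-P\|\le Ct$, and so $\|k_t\|\le C$. Take a sequence $t\downarrow0$ along which $t^{-2}R_t(\eta)$ tends to its lower limit $L$, and $k_t$ converges weakly to some $k\in\mathcal H_0$.

d) *Lower bound.* Let $\mathcal C$ be the convex cone of continuous fields $\xi(x,v)=\nabla_v\zeta(x,v)$ with $\zeta(x,\cdot)$ smooth and convex. We claim that
$$L\ge\langle k-\eta,\xi\rangle_{\mathcal H}-\tfrac12\|\xi\|^2\quad\text{for all }\xi\in\mathcal C.\tag{3.10}$$
Set $\zeta_i:=\zeta(x_i,\cdot)$ and $v^i_t:=\nabla(\psi+t\zeta_i)^*$. Choose $\beta_i\in C_c^\infty(\operatorname{int}\Sigma)$ with $0\le\beta_i\le r_i$. Put $\tilde\chi_i:=\chi_i\,(\beta_i/r_i)(q)$, with $0/0=0$. Then $\sum_i\tilde\chi_i\le1$ and $\int\tilde\chi_i\,d\lambda_\tau=\beta_i(\tau)$. Since $G\ge0$, testing the supremum in $G$ with $v_t^i(q)$ gives
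$$\Gamma(h_t,q+t\eta)\ge\sum_i\int_\Omega\tilde\chi_i\big[(q+t\eta)\cdot(v_t^i(q)-u_0)-h_t(v^i_t(q))+h_t(u_0)\big]dx .$$
We have $v_t^i\in\partial\Phi(\tau-t\nabla\zeta_i(v^i_t))$. So $|v_t^i-v_0|\le\omega(\tau,Ct)$, with $C$ independent of the partition. By lemma 2.7, replacing $\eta$ by $\eta_i$ in the $i$-th term causes a total error of at most $\varepsilon_\delta t^2$, where $\varepsilon_\delta\to0$ as $\delta\downarrow0$. With $f_t:=h_t-\psi$, we obtain
$$\Gamma(h_t,q+t\eta)\ge\sum_i\int\beta_i\big[t\eta_i\cdot(v_t^i-v_0)-e(\tau,v_t^i)-f_t(v_t^i)+f_t(v_0)\big]d\tau-\varepsilon_\delta t^2 .$$
Apply lemma 3.3 to each term. By lemma 2.6, $\nabla(f_t\circ V)=t\,DV\,k_t$. By (3.9), the remainder in (3.4) for $f_t$ is $o(t^2)$. Dividing by $t^2$ and passing to the limit yields
$$L\ge\sum_i\Big[\langle k-\eta_i,\tilde\chi_i\nabla\zeta_i\rangle_{\mathcal H}-\tfrac12\langle\nabla\zeta_i,\tilde\chi_i\nabla\zeta_i\rangle_{\mathcal H}\Big]-\varepsilon_\delta .$$
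Let $\beta_i$ increase to the lower semicontinuous envelope of $r_i$, which equals $r_i$ at $|D^2\Phi|$-almost every point. Then let $\delta\downarrow0$. This proves (3.10).

The field $k_t-\eta=(\nabla h_t(v)-q(x))/t-\eta(x)$ belongs to $\mathcal C$. By Mazur's lemma, $k-\eta$ lies in the closure of $\mathcal C$ in $\mathcal H$. Hence (3.10) gives
$$L\ge\tfrac12\|k-\eta\|^2\ge\tfrac12\Lambda(\eta),$$
and (3.6) is proved.

e) *Almost maximizers.* Put $w_t:=(u_t-u_0)/t$. For $\sigma\in\mathbb R$,
$$R_t(\eta+\sigma\eta')\ge R_t(\eta)-t^3+\sigma t^2\int_\Omega\eta'\cdot w_t\,dx .$$
Divide by $t^2$, apply (3.6), and let $\sigma\to0$ from both sides. This gives the first limit in (3.7). The second follows from $E(u_t)=t^2\int_\Omega\eta\cdot w_t\,dx-R_t(\eta)+O(t^3)$. □

In terms of the quadratic Wasserstein distance $W_2$, the theorem has the following consequence.

**Corollary 3.5.** *Let $\lambda=r\,d\tau$, where $r$ is continuous on $\mathbb R^m$ and satisfies* (T2) *on its compact support $\Sigma$. Let $\mu$ be any compactly supported measure of the same mass, and let $\nabla\Phi$ be the optimal map. For every continuous field $\eta$,*
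$$W_2^2((\mathrm{id}+t\eta)_\#\lambda,\mu)=W_2^2(\lambda,\mu)+2t\!\int\!\eta\cdot(\tau-\nabla\Phi)\,d\lambda+t^2\Big(\int|\eta|^2d\lambda-\inf_{\theta\in C^1}|\eta(\tau)-\nabla\theta(v)|_r^2\Big)+o(t^2).$$

*Proof.* Apply theorem 3.4 on $\{(\tau,\sigma)\mid0<\sigma<r(\tau)\}$ with $q(\tau,\sigma)=\tau$, and expand the square in the definition of $W_2$. □

### 3.3 Expansion of the cost function

For $u\in\mathcal K$ write $\delta u:=u-\bar u$ and $\delta y:=y_u-\bar y$. The monotonicity of $\varphi$ gives
$$\|\nabla\delta y\|_2^2\le C\int_\Omega|\delta u||\delta y|\,dx .\tag{3.11}$$
By the adjoint equation, $J(u)-J(\bar u)$ is the integral of $H(x,y_u,\bar p,u)-H(x,\bar y,\bar p,\bar u)-H_y\delta y$. Taylor's formula then gives
$$J(u)-J(\bar u)=\int_\Omega\Big[-q\cdot\delta u+\delta y\,H_{yu}\cdot\delta u+\tfrac12H_{yy}\delta y^2+O\big(\delta y^2(|\delta y|+|\delta u|)\big)\Big]dx .\tag{3.12}$$
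For $w\in H^{-1}(\Omega;\mathbb R^m)$, let $z_w\in H^1_0(\Omega)$ solve $-\Delta z+\varphi_yz+\varphi_u\cdot w=0$. Set
$$B(w):=\int_\Omega H_{yy}z_w^2\,dx+2\langle w,H_{yu}z_w\rangle .$$
Since $\varphi_u$ and $H_{yu}$ belong to $C^1(\overline\Omega;\mathbb R^m)$, this quadratic form is continuous on $H^{-1}$.

**Proposition 3.6.** *Suppose that* (H), (T1) *and* (T3) *hold, and that $\bar u=\nabla\Phi(q)$. For all $u\in\mathcal K$ and $z\in H_0^1(\Omega)$,*
$$\|\delta u\|_1^2\le CE(u),\qquad\Big(\int_\Omega|\delta u||z|\,dx\Big)^2\le CE(u)\,\|z\|_2\|\nabla z\|_2,\tag{3.13}$$
$$\big|J(u)-J(\bar u)-E(u)-\tfrac12B(\delta u)\big|\le C\|\delta y\|_\infty E(u).\tag{3.14}$$

*Proof.* The inequality $e(q+a,u)\ge0$ and (3.1) give
$$a\cdot\delta u\le e(q,u)+|a|\,\omega(q,|a|).$$
Choose $a(x)$ in the direction of $\delta u(x)$, with length $t$ or $t|z(x)|$. Integrate, apply lemma 2.7 and optimize in $t$. This proves (3.13).

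By (3.11) and (3.13), $\|\nabla\delta y\|_2\le CE(u)^{1/2}$. The function $d:=\delta y-z_{\delta u}$ satisfies
$$-\Delta d+\varphi_yd=O\big(|\delta y|(|\delta y|+|\delta u|)\big).$$
Testing with $d$ and using (3.13), we get $\|\nabla d\|_2\le C\|\delta y\|_\infty E(u)^{1/2}$. Inserting these estimates in (3.12), and using (3.13) once more, gives (3.14). □

**Remark 3.7.** By Rellich's theorem, the functionals $w$ that satisfy $\langle w,z\rangle^2\le C\|z\|_2\|\nabla z\|_2$ for all $z$ form a compact subset of $H^{-1}$. So if $E(u_k)=O(t_k^2)$, then $(u_k-\bar u)/t_k$ is bounded in $L^1$ and precompact in $H^{-1}$.

## 4 Optimality conditions

Throughout this section we assume (H) and (T1)-(T3).

### 4.1 Pontryagin's minimum principle

We call $\bar u$ a *Pontryagin extremal* if $\bar u=\nabla\Phi(q)$ a.e. Such a control minimizes $\int_\Omega H(x,\bar y,\bar p,u)\,dx$ over $\mathcal K$. The function $\psi$ is the multiplier of the constraint: for a.a. $x$, the value $\bar u(x)$ minimizes $H(x,\bar y,\bar p,\cdot)+\psi$. The next proof is the usual cyclical monotonicity argument.

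**Proposition 4.1.** *Every strong local minimum is a Pontryagin extremal.*

*Proof.* Suppose not. By theorem 2.2(ii), the support of $(q,\bar u)_\#dx$ contains distinct points $(\tau_i,v_i)$, $i\in\mathbb Z/N$, with $\sum_i\tau_i\cdot(v_{i+1}-v_i)>0$. Fix small disjoint neighborhoods of these points. In their preimages choose sets $A_i$ of measure $\varepsilon$, and measure-preserving maps $T_i:A_i\to A_{i+1}$. Let $u:=\bar u\circ T_i$ on $A_i$ and $u:=\bar u$ elsewhere.

Then $u\in\mathcal K$ and $\int_\Omega q\cdot\delta u\,dx\ge c\varepsilon$. Also $\|\delta y\|_\infty\to0$ as $\varepsilon\downarrow0$. By (3.11) and (3.12),
$$J(u)-J(\bar u)\le-c\varepsilon+C\varepsilon\|\delta y\|_\infty<0$$
for small $\varepsilon$, a contradiction. □

### 4.2 Second order necessary conditions

Let $\bar u$ be a Pontryagin extremal. Let $X$ be the Hilbert space obtained by completing $C(\overline\Omega;\mathbb R^m)/\ker\Lambda$ for the norm $\Lambda^{1/2}$. The *critical direction* associated with $\eta\in X$ is the measure
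$$w_\eta:=\Lambda(\eta,\cdot)\quad\text{on }\overline\Omega.$$
The map $\eta\mapsto w_\eta$ is injective, and it is continuous for the total variation norm $\|\cdot\|_{\mathcal M}$. By (3.7) and (3.13),
$$\langle w_\eta,z\rangle^2\le C\Lambda(\eta)\|z\|_2\|\nabla z\|_2\quad\text{for }z\in C_c^\infty(\Omega;\mathbb R^m).$$
So this map is also compact from $X$ to $H^{-1}$. The *second variation* is
$$Q(\eta):=\Lambda(\eta)+B(w_\eta),\qquad\eta\in X.$$

**Theorem 4.2.** *If* (2.1) *holds for some $\alpha\ge0$ and $\varepsilon>0$, then $Q(\eta)\ge2\alpha\|w_\eta\|_{\mathcal M}^2$ for all $\eta\in X$.*

*Proof.* By proposition 4.1, $\bar u$ is a Pontryagin extremal. By density we may take $\eta$ continuous. Let $u_t$ be as in theorem 3.4. By (3.7) and remark 3.7, $(u_t-\bar u)/t$ converges to $w_\eta$ weakly-$*$ as measures and strongly in $H^{-1}$. In particular $y_{u_t}\to\bar y$ uniformly. By (3.7) and (3.14),
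$$t^{-2}\big(J(u_t)-J(\bar u)\big)\to\tfrac12Q(\eta).$$
We conclude with (2.1) and the lower semicontinuity of the total variation. □

### 4.3 Characterization of quadratic growth in the strong sense

**Theorem 4.3.** *Suppose that* (H) *holds, and let $\bar u\in\mathcal K$ satisfy* (T1)-(T3). *The following assertions are equivalent.*

(i) *$J$ has quadratic growth at $\bar u$ in the strong sense.*

(ii) *$\bar u$ is a Pontryagin extremal and, for some $\alpha>0$,*
$$\Lambda(\eta)+B(w_\eta)\ge\alpha\Lambda(\eta)\quad\text{for all }\eta\in C(\overline\Omega;\mathbb R^m).$$

(iii) *$\bar u$ is a Pontryagin extremal and, for some $\alpha,\varepsilon>0$,*
$$J(u)\ge J(\bar u)+\alpha E(u)\quad\text{for all }u\in\mathcal K\text{ with }\|y_u-\bar y\|_\infty\le\varepsilon.$$

*If $\nabla\Phi$ is Lipschitz on $\mathbb R^m$, these assertions are also equivalent to* (2.1) *with the $L^2$ norm in place of the $L^1$ norm.*

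*Proof.* a) Assume (i). By proposition 4.1 and theorem 4.2, $\bar u$ is a Pontryagin extremal and $Q>0$ on $X\setminus\{0\}$. Suppose that $\Lambda(\eta_k)=1$ and $Q(\eta_k)\to0$, and let $\eta$ be a weak limit point in $X$. By compactness, $B(w_\eta)=-1$. So $\eta\ne0$ and $Q(\eta)\le0$, which is impossible. This proves (ii).

b) Assume (ii). We argue by contradiction, as in [2, 10]. If (iii) fails, there are $u_k\in\mathcal K\setminus\{\bar u\}$ with
$$\|y_{u_k}-\bar y\|_\infty\to0,\qquad J(u_k)-J(\bar u)\le t_k^2/k,\qquad t_k:=E(u_k)^{1/2}>0 .$$
By (3.12), $t_k\to0$. By remark 3.7, a subsequence of $w_k:=(u_k-\bar u)/t_k$ converges to some $w$, weakly-$*$ as measures on $\overline\Omega$ and strongly in $H^{-1}$. Then (3.14) gives
$$B(w)\le-2 .$$
For continuous $\eta$ we have $t_k^{-2}R_{t_k}(\eta)\ge\int_\Omega\eta\cdot w_k\,dx-1$. Theorem 3.4 yields
$$\langle w,\eta\rangle-\tfrac12\Lambda(\eta)\le1 .$$
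By the Riesz theorem, $w=w_\xi$ for some $\xi\in X$ with $\Lambda(\xi)\le2$. Hence $Q(\xi)\le0$, and (ii) forces $\xi=0$. This contradicts $B(w)\le-2$.

c) Assertion (iii) implies (i) by (3.13). If $\nabla\Phi$ is $K$-Lipschitz, then $e(\tau,v)\ge|v-\nabla\Phi(\tau)|^2/(2K)$. So (iii) implies growth in $L^2$, which in turn implies (i). □

As an application take $n=2$, $m=1$, $\varphi=-u$ and $\ell=-\frac12uy$. Then $u$ is the vorticity of a planar flow, $y$ is its stream function and $-J$ is its kinetic energy.

**Corollary 4.4.** *Let $\bar u=F(\bar y)$, where $\bar y$ has the properties required of $q$ in example 2.3(iii). Let $F$ be bounded, nondecreasing and Lipschitz near $\max\bar y$. Then $J$ has quadratic growth in the strong sense at $\bar u$, on the rearrangements of $\bar u$, if and only if there is $\kappa<1$ such that*
$$\int_{(0,\max\bar y)}\Big(\min_{c\in\mathbb R}\int_{\{\bar y=\tau\}}\frac{(z-c)^2}{|\nabla\bar y|}\Big)\,dF(\tau)\le\kappa\|\nabla z\|_2^2\quad\text{for all }z\in C_c^\infty(\Omega).$$

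*Proof.* Here $\bar p=-\bar y/2$, $q=\bar y$, $\Phi'=F$ and $B(w)=-\|w\|_{H^{-1}}^2$. By (2.3), the left side is $\Lambda(z)$. Assertion (ii) of theorem 4.3 says that $\|w_\eta\|^2_{H^{-1}}\le\kappa\Lambda(\eta)$ for some $\kappa<1$. The displayed inequality implies this by the Cauchy-Schwarz inequality for $\Lambda$. The converse follows from $\Lambda(z)=\langle w_z,z\rangle$. □

Such a flow is an isolated local maximizer of the energy on its rearrangement class, the property from which Burton [7] derives nonlinear stability. Stability criteria of this type are known for regular profiles [14, 23] and for circular patches [22]. In corollary 4.4, the profile $F$ may have infinitely many jumps and a singular continuous part.

**Remark 4.5.** The affine dependence on the control is what makes the transport cost bilinear, and lemma 3.2 relies on this. The same lemma relies on (T2). We make no claim for Hamiltonians that couple $x$ and $u$ in a non-affine way, for switching functions with nonconvex range, or for unbounded densities $r$.

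## 5 Appendix

*Proof of lemma 2.4.* If $\Phi$ is $C^2$, then $DP=(I+D^2\Phi(P))^{-1}$ and $M=D^2\Phi(P)\det DP$. The change of variables $\tau=P(s)$ proves (i) in this case.

If $\Phi_k\to\Phi$ locally uniformly, then $P_k\to P$ locally uniformly. The entries of $M_k$ are linear combinations of minors of $DP_k$, so $M_k\to M$ weakly-$*$ in $L^\infty$. The preimages under $P_k$ of a bounded set are uniformly bounded. This proves (ii) for continuous $\beta$. Mollifying $\Phi$ then gives (i) in general.

A general weight is bounded above and below by continuous ones, which can be chosen to converge monotonically to it $|D^2\Phi|$-a.e. This proves (ii). □

*Proof of lemma 2.6.* The function $\psi(V)=P\cdot V-\Phi(P)$ is locally Lipschitz. Suppose that it and $V$ are differentiable at $s$. For any $\tau\in\partial\psi(V(s))$, the function $\psi(V)-\tau\cdot V$ has a minimum at $s$. Therefore
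$$\nabla(\psi\circ V)(s)=DV(s)\,\tau\quad\text{for all }\tau\in\partial\psi(V(s)).\tag{5.1}$$
In particular we may take $\tau=P(s)$.

The Moreau envelopes $\psi_\varepsilon$ of $\psi$ are $C^1$. Their gradients at $V(s)$ are bounded by $|P(s)|$ and converge to the element $\tau^0(s)$ of least norm in $\partial\psi(V(s))$. By (5.1), $M(\tau^0-P)=0$ a.e. Dominated convergence gives $\nabla\psi_\varepsilon(V)\to P$ in $\mathcal H$. □

*Proof of lemma 2.7.* a) We first prove a known oscillation estimate (compare [8]):
$$\omega(\tau,\rho)\le C\rho^{1-m}\,\Delta\Phi\big(B(\tau,5\rho)\big).\tag{5.2}$$
Let $\Phi$ be smooth, and subtract its tangent plane at $\tau$. On $B(\tau,2\rho)$, its gradient is bounded by $\rho^{-1}\sup_{B(\tau,3\rho)}\Phi$. By convexity, this supremum is at most $C$ times the mean of $\Phi$ on $\partial B(\tau,4\rho)$. On that sphere $\Phi\le4\rho\,\partial_\nu\Phi$. The divergence theorem and mollification give (5.2).

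Since $\Phi$ is Lipschitz, $\Delta\Phi(B_a)\le Ca^{m-1}$ for every ball $B_a$ of radius $a$. Use (5.2) and Fubini's theorem if $\rho\le a$, and the boundedness of $\omega$ if $\rho>a$. In both cases,
$$\int_{B_a}\omega(\tau,\rho)\,d\tau\le C\rho\,a^{m-1}.\tag{5.3}$$
As $r$ is bounded, the first assertion follows.

b) Let $\nu_\rho:=\rho^{-1}\omega(q,\rho)\,dx$ on $\Omega$. By (T3), $\overline\Omega$ is covered by finitely many open sets of two kinds. On those of the first kind, $q$ is part of a bi-Lipschitz system of coordinates. On those of the second kind, $\omega(q,\rho)\le C\rho$ for all $\rho$. With (5.3), this gives $\nu_\rho(B_a)\le Ca^{n-1}$ for all balls, uniformly in $\rho$. By the Meyers-Ziemer theorem [16], this growth bound implies
$$\int|f|\,d\nu_\rho\le C\|\nabla f\|_1\quad\text{for all }f\in W^{1,1}_0(\Omega).$$
Apply it to $f_j:=\min\{(|z|-2^{j-1})_+,2^{j-1}\}$ with $\rho_j:=2^{j+1}t$, for $j\in\mathbb Z$. We obtain
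$$\int_\Omega|z|\,\omega(q,t|z|)\,dx\le t\sum_j4^{j+1}\nu_{\rho_j}(\{|z|>2^j\})\le Ct\sum_j2^j\|\nabla f_j\|_1\le Ct\int_\Omega|z||\nabla z|\,dx .$$
The Cauchy-Schwarz inequality concludes the proof. □
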